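# Bi-Lipschitz WL-Equivalent Graph Embeddings with Polynomial Distortion in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The FSW-GNN of Sverdlov, Davidson, Dym and Amir is bi-Lipschitz with respect to two Weisfeiler–Leman (WL) metrics: the Tree Mover's Distance (TMD) and the doubly stochastic (DS) metric. Their theorem requires a compact feature domain and gives no bound on the distortion. We construct a Euclidean embedding of graphs with at most $N$ vertices and arbitrary features in $\mathbb R^d$ whose distortion for the depth-$T$ TMD, dimension and running time are all polynomial in $N$, $d$ and $T$. This includes the depths at which TMD captures the full WL test. On finite-precision features, the embedding is computed by an FSW-GNN of polynomial size. When the size of the readout is unrestricted, we obtain distortion $O(N^2+Nd\log N)$ for both metrics, independently of the depth, and show that the optimal distortion on sparse graphs is $N^{1\pm o(1)}\sqrt d$. At the smallest output dimension allowed by the original theorem, every embedding has exponential distortion for fixed $d$.

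## 1 Introduction

Message passing neural networks (MPNNs) can separate exactly those graphs that the WL test separates [5, 6]. Separation alone says nothing about how far apart the outputs are. Sverdlov et al. [1, 2] strengthened it by proving that their FSW-GNN preserves WL-compatible distances up to two multiplicative constants.

Their proof does not estimate these constants, and the thesis [1] singles out their dependence on depth as its main theoretical gap. The difficulty is that known multiset embeddings lose a polynomial factor, and a layer-by-layer analysis multiplies these losses. Since WL equivalence takes about $N$ layers, such an analysis gives exponential bounds.

**Question.** Can a WL-equivalent graph embedding have polynomial distortion, and can it be computed efficiently?

**Contributions.**

- For TMD, both answers are yes, for all real features and every polynomial depth (Theorem 3.1). On finite-precision features, a polynomial-size FSW-GNN suffices (Corollary 3.2).
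- For both DS and TMD, the original FSW-GNN followed by a suitable ReLU readout has an explicit distortion bound. The bound is independent of the depth and of the feature domain (Theorem 3.3).
- This bound is optimal up to $N^{o(1)}$ on sparse graphs. On general graphs, polynomial distortion requires output dimension $\Omega(N^2/\log N)$ (Theorem 3.4).

### 1.1 Related Works

**Stability of multiset and graph networks.** Davidson and Dym [7] proved Lipschitz and Hölder bounds for MPNNs in expectation over the parameters. Dym et al. [8] obtained distortion $\widetilde O(n^2)$ for sorting-based embeddings of $n$-point multisets, which corresponds to one aggregation step. Shivottam and Mishra [9] use bi-Lipschitzness for DS as a hypothesis in graph matching. We know of no earlier polynomial-time embedding with polynomial distortion for TMD at WL-equivalent depth.

**Metric embeddings.** Bourgain's theorem [10] applies when the feature domain is finite. Its bound then depends on the precision, and its coordinates are distances to exponentially large sets of graphs. Chakarov et al. [11] embed a union of $k$ Euclidean spaces with distortion polynomial in $k$, whereas our spaces have exponentially many pieces. Theorem 3.3 adapts the random subsets of [10, 12]. Theorem 3.1 uses Rao's conversion of partitions into Lipschitz maps [13] and Assouad's reuse of coordinates across scales [14].

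**Replicable algorithms.** The use of random thresholds to make an adaptive algorithm take the same decisions on nearby inputs is taken from Impagliazzo et al. [15]; see [16] for clustering. Our search combines prefix extension as in Goldreich–Levin [17] with deletions as in reverse greedy $k$-median [18].

**Lower bounds.** We use the Fourier argument of Khot and Naor [19] for quotients of the cube. We apply it to Cai–Fürer–Immerman-type gadgets [20] built from concatenated Calderbank–Shor codes [21].

## 2 Problem Setting

**Vertex-featured graphs.** A graph $G=(A,X)$ is simple and undirected, with adjacency matrix $A$ and features $x_v\in\Omega\subseteq\mathbb R^d$. For $N\ge2$, let $\mathcal G_N(\Omega)$ be the set of such graphs with at most $N$ vertices. Let $\mathcal G_{N,E}(\Omega)$ be the subset with at most $E$ edges.

**Tree Mover's Distance** [3]. The computation tree $\tau_v^1$ is a single node labeled $x_v$. The tree $\tau_v^{t}$ has root label $x_v$ and one child subtree $\tau_u^{t-1}$ for each neighbor $u$. The distance $\mathrm{TD}$ between two trees is the $\ell_1$ distance between their root labels plus the cheapest $\mathrm{TD}$-matching of their child subtrees. Here multisets are padded to size $N$ with blank trees labeled $0$. The distance $\mathrm{TMD}^T(G,H)$ is the cheapest such matching between the depth-$T$ trees of $G$ and those of $H$.

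This pseudometric vanishes on WL-equivalent pairs. For $T>N$ and $0\notin\Omega$, it vanishes only on them.

**The DS metric** [4, 1]. For $G=(A,X)$ and $H=(B,Y)$ with $n$ and $n'$ vertices,
$$\rho_{\rm DS}(G,H)=|n-n'|+\min_S\Big(\|AS-SB\|_1+\sum_{u,v}S_{uv}\|x_u-y_v\|_1\Big).$$
The minimum is over $S\ge0$ with row sums $1/n$ and column sums $1/n'$, and the matrix norm is entrywise. This is a pseudometric that vanishes exactly on WL-equivalent pairs [1].

**Distortion.** A map $F$ has distortion at most $D$ for $\rho$ if, for some $c>0$ and all $G,H$,
$$c\,\rho(G,H)\le\|F(G)-F(H)\|_2\le Dc\,\rho(G,H).$$

**FSW-GNN.** The FSW embedding of a multiset consists of its cardinality and of numbers $2(1+\xi)\int_0^1Q(t)\cos(2\pi\xi t)\,dt$. Here $\xi$ is a frequency and $Q$ is the quantile function of a one-dimensional projection. In each iteration, a vertex applies an MLP to its own state and the FSW embedding of its neighbors' states. The output is an MLP applied to the FSW embedding of all final states. With linear or ReLU MLPs, it is piecewise linear in $X$.

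The result that we improve is the following.

**Theorem** (Sverdlov et al. [1, 2]). *Take $N$ iterations, linear MLPs, and hidden and output dimension $m\ge2Nd+2$. For almost every choice of parameters, the FSW-GNN is WL-equivalent on $\mathcal G_N(\mathbb R^d)$. For compact $\Omega$, it has finite distortion on $\mathcal G_N(\Omega)$ for $\rho_{\rm DS}$, and also for TMD if $0\notin\Omega$.*

## 3 Main Contributions

**Polynomial distortion in polynomial time.**

**Theorem 3.1** (Proof in Appendix B.1). *For all $N,d,T$ there is a map $F:\mathcal G_N(\mathbb R^d)\to\mathbb R^m$ whose dimension $m$ and distortion for $\mathrm{TMD}^T$ are both $(NdT)^{O(1)}$. On rational inputs, $F$ is computed exactly in time polynomial in $N,d,T$ and the input length.*

*The map is specified by $(NdT)^{O(1)}$ random bits. With probability at least $1-2^{-N}$, the distortion bound holds for all pairs of graphs simultaneously.*

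*Proof idea.* We fix a scale and approximately reconstruct the computation trees of $G$, from the leaves upward, using only Lipschitz functions of $G$. Each level contains at most $N+1$ distinct subtrees, so a short list of candidates suffices. The errors of successive levels add rather than multiply. Random thresholds make the record of decisions stable, and this record is the embedding at that scale. Each graph needs it at only polynomially many scales. At all other scales, the sorted feature values already detect the distance.

Let $\Omega_b=\{k2^{-b}:k\in\mathbb Z,\ |k|\le4^b\}^d$.

**Corollary 3.2** (Proof in Appendix B.2). *There is an FSW-GNN with $T$ iterations and ReLU MLPs of size $(NdTb)^{O(1)}$ whose distortion for $\mathrm{TMD}^T$ on $\mathcal G_N(\Omega_b)$ is $(NdT)^{O(1)}$.*

**Depth-independent distortion.** If we do not restrict the size of the readout, we can treat both metrics and remove the dependence on $T$.

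**Theorem 3.3** (Proof in Appendix B.3). *Let $\rho$ be $\rho_{\rm DS}$ or $\mathrm{TMD}^T$, and let $\Lambda=\min\{N^2,E\log N\}$. There is a map $F:\mathcal G_{N,E}(\mathbb R^d)\to\mathbb R^m$ with distortion*
$$O\Big(\min\big\{\Lambda+Nd\log N,\ \sqrt d\,(\Lambda+N\log^2N)\big\}\Big).$$
*The implied constant is absolute, and $m$ is polynomial in $N,d$ (and $T$, for TMD).*

*Moreover, let $h$ be any WL-equivalent FSW-GNN with linear MLPs, and let $\Omega$ be bounded. Then some ReLU MLP $\Psi$ satisfies $\Psi\circ h=F$ on $\mathcal G_{N,E}(\Omega)$.*

*Proof idea.* The sorted features of a graph can be written onto any other adjacency matrix in a 1-Lipschitz way. This gives finitely many maps of the graph space to itself, and every graph is fixed by one of them. We apply Bourgain's random subsets to these maps.

**Lower bounds.**

**Theorem 3.4** (Proof in Appendix B.4). *Let $\Omega=[1,2]^d$ and let $N$ be sufficiently large.*

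1. *Let $E\ge N$, and let $\rho$ be $\rho_{\rm DS}$, or $\mathrm{TMD}^T$ with $T\ge\log_2N$. Every Euclidean embedding of $\mathcal G_{N,E}(\Omega)$ has distortion at least $\sqrt d\,N^{1-O(1/\log\log N)}$.*
2. *Let $\rho$ be $\rho_{\rm DS}$, or $\mathrm{TMD}^T$ with $T\ge2$. Every embedding of $\mathcal G_N(\Omega)$ into $\mathbb R^m$ has distortion at least $\big(2^{\binom{\lfloor N/2\rfloor}2/m}-1\big)/(4N^4)$.*

For the metrics in part 1 and $N\le E\le N^{1+o(1)}$, the optimal distortion is therefore $N^{1\pm o(1)}\sqrt d$. By part 2, an FSW-GNN with $m=2Nd+2$ and fixed $d$ has distortion $2^{\Omega(N)}$, whatever its parameters.

## 4 Oversmoothing and Oversquashing

The proof of Theorem 3.1 also applies to a single computation tree. After rescaling, it gives node embeddings with
$$\frac{\mathrm{TD}(\tau_u^T,\tau_v^T)}{(NdT)^{O(1)}}\le\|F(G,u)-F(H,v)\|_2\le\mathrm{TD}(\tau_u^T,\tau_v^T).$$
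Thus node embeddings cannot collapse exponentially fast in $T$ relative to the tree distance.

Now change one feature by $\Delta$, at a vertex less than $T$ steps from $u$. The sum of the labels of $\tau_u^T$ changes by a positive integer multiple of $\Delta$, so the tree moves by at least $\|\Delta\|_1$. The embedding of $u$ therefore moves by at least $\|\Delta\|_1/(NdT)^{O(1)}$.

## 5 Conclusion

Polynomial distortion for TMD is compatible with both WL equivalence and polynomial running time. Our results concern constructed parameters and say nothing about training. The exponent in Theorem 3.1 is large and has not been optimized. We have no polynomial bound on the size of the readout in Theorem 3.3, and hence no efficient embedding for DS. For dense graphs and fixed $d$, the bounds proved here leave a gap between $N^{1-o(1)}$ and $O(N^2)$.

## Appendix A: The Two Metrics as Matching Problems

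**Padded forests.** Consider $N$ complete $N$-ary trees with $T$ levels. They have $W=N+\dots+N^T\le2N^T$ positions. Place the computation trees of $G$ in this forest, and fill the other positions with a blank symbol $*$ of feature $0$. Let $x_G(p)$ be the feature at position $p$. Unrolling the recursive definition gives
$$\mathrm{TMD}^T(G,H)=\min_g\sum_p\|x_G(p)-x_H(gp)\|_1,\tag{1}$$
where $g$ ranges over the automorphisms of the unlabeled rooted forest. Let $w(v)$ be the number of positions that hold $v$, where $v$ is a vertex or $*$.

For DS, put $W=N!$, $w(v)=W/n$ and $w(*)=0$. In this appendix and in B.3 we use $\rho=W\rho_{\rm DS}$, which does not affect distortion.

**Sorted features.** Let $Q_{G,i}$ be the nondecreasing step function on $[0,W)$ that takes the value $x_{v,i}$ on a block of length $w(v)$, for each $v$ including $*$. Put
$$\delta(G,H)=\sum_{i=1}^d\|Q_{G,i}-Q_{H,i}\|_{L_1}.$$

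**Lemma A.1.** *For both metrics:*

1. *$\delta(G,H)\le\rho(G,H)$.*
2. *$\rho((A,X),(A,Y))\le\sum_vw(v)\|x_v-y_v\|_1$.*
3. *$\rho((A,X),(B,Y))=\min_{c\in\mathcal C}\big(c_0+\sum_{u,v}c_{uv}\|x_u-y_v\|_1\big)$, where $u$ and $v$ may equal $*$. The set $\mathcal C$ consists of nonnegative coefficients and does not depend on $X,Y$. Its size is at most $(W+1)^{(N+1)^2}$ for TMD and $4^{N^2}$ for DS.*

*Proof.* Both $g$ and $WS$ couple the weights of the two graphs, and the monotone coupling is optimal on the line. This gives item 1. The identity coupling gives item 2.

For TMD, item 3 follows from (1) by counting matched pairs. For DS, cut the feasible polytope along the hyperplanes $(AS-SB)_{uv}=0$. The objective is linear on each piece, so it is minimized at a vertex of a piece. Such a vertex is determined by which of the equations $S_{uv}=0$ and $(AS-SB)_{uv}=0$ it satisfies. ∎

## Appendix B: Proofs

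### B.1 The polynomial-time embedding

Here $\rho=\mathrm{TMD}^T$. To cover Section 4, we allow the forest to contain the trees of only a given subset of the vertices. Features that do not occur in the forest are set to $0$.

**Lemma B.1** (one scale, bounded features). *Let $R\ge1$ be a power of two. There is a polynomial-time map $\Phi:\mathcal G_N([-R,R]^d)\to[-1,1]^{m_1}$ with 2-Lipschitz coordinates such that*
$$\rho(G,H)\ge\kappa\ \Longrightarrow\ \|\Phi(G)-\Phi(H)\|_\infty\ge\tfrac12.$$
*The integers $m_1$ and $\kappa\ge12$ are polynomial in $N,d,T,\log R$. The construction is random and succeeds with probability at least $1-2^{-N}$.*

*Proof.* Add a root labeled $0$ above the forest. Leaves have height $1$, and the new root has height $T+1$. Let $\tau_G(p)$ be the labeled subtree at $p$.

**Queries.** For a nonempty finite set $\mathcal S$ of labeled complete $N$-ary trees of height $t$, define
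$$q_{\mathcal S}(G)=\sum_{p\text{ of height }t}\ \min_{\sigma\in\mathcal S}\mathrm{TD}(\tau_G(p),\sigma).$$
The subtrees at one height are disjoint, so $q_{\mathcal S}$ is 1-Lipschitz by (1). Up to isomorphism, the sum involves at most $N+1$ trees: one for each vertex, and the zero tree. Their multiplicities are obtained by counting walks.

**The algorithm.** Let $\eta$ be the largest power of two not exceeding $1/(4dW)$, and let $\Gamma=\eta\mathbb Z\cap[-R,R)$. We build sets $\mathcal S_0,\ldots,\mathcal S_{T+1}$, each of at most $N+1$ trees. The set $\mathcal S_0$ contains only the empty tree, and $q_{\mathcal S_0}=0$.

Given $\mathcal S_{t-1}$, consider the trees with child subtrees in $\mathcal S_{t-1}$ and root label in $\Gamma^d$. Describe such a tree by a word of length $\ell=N+d\log_2(2R/\eta)$. The first $N$ letters name the children, and the rest are the binary digits of the label. For a list $\mathcal L$ of prefixes, let $q_{\mathcal L}$ be the query for the set of trees described by their completions.

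Put $P=(T+1)\ell(N+1)^2$, and fix thresholds $\theta_1,\ldots,\theta_P\in\{2,4,\ldots,4P\}$. To build $\mathcal S_t$, start with the list containing the empty prefix and repeat the following $\ell$ times.

1. Replace every prefix by all its one-letter extensions. This leaves $q_{\mathcal L}$ unchanged.
2. Scan the list once, in lexicographic order. Keep the current prefix $\omega$ if it is the only one left. Otherwise perform a *test*. If this is the $i$-th test of the whole run, compute
$$\Delta_i(G)=q_{\mathcal L\setminus\{\omega\}}(G)-q_{\mathcal L}(G),$$
and delete $\omega$ if $\Delta_i(G)<\theta_i$.

The final list defines $\mathcal S_t$.

**The lists stay short.** Suppose that at least two prefixes survive a scan. Then each survivor was tested and had $\Delta_i>0$. Hence, for some tree $\tau_G(p)$, its completions are strictly closer than those of every other survivor. Different survivors need non-isomorphic trees, so there are at most $N+1$ of them. At height $T+1$ there is only one tree, and thus only one survivor. In particular, there are at most $P$ tests.

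**The errors add.** For the empty prefix, the label and the children are chosen independently. The initial value of $q_{\mathcal L}$ at height $t$ is therefore at most $q_{\mathcal S_{t-1}}+dW\eta\le q_{\mathcal S_{t-1}}+1$. Each deletion adds less than $4P$. So the whole tree of $G$ lies within $4P^2+T+1$ of the single member of $\mathcal S_{T+1}$.

The outcomes of the tests determine this member. Consequently, graphs at distance at least $\kappa=12P^2$ have different outcomes.

**Running time.** The distance from a tree to the completions of a prefix has two terms. The first is the distance from its root label to a box of grid points. The second is a minimum-cost assignment of its children to $N$ slots. A named slot costs the distance to the named member of $\mathcal S_{t-1}$, and a free slot costs the distance to the nearest member. These distances are known from the previous height, so each query takes polynomial time.

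**From outcomes to coordinates.** Record the outcomes as $\beta(G)\in\{\pm1\}^P$, padded with $+1$. Put
$$\mu(G)=\min\{1,\ \min_i|\Delta_i(G)-\theta_i|\},\qquad\phi(G)=\mu(G)\beta(G).$$
If $G$ and $H$ have the same outcomes, they evaluate the same 2-Lipschitz functions $\Delta_i$. Then $\|\phi(G)-\phi(H)\|_\infty\le2\rho(G,H)$.

Otherwise, consider the first test at which they disagree. Both runs evaluate the same function $\Delta_i$ there, and $\theta_i$ lies between its two values. Hence
$$\|\phi(G)-\phi(H)\|_\infty=\mu(G)+\mu(H)\le|\Delta_i(G)-\Delta_i(H)|\le2\rho(G,H).\tag{2}$$
So $\phi$ and $\mu=\|\phi\|_\infty$ are 2-Lipschitz, for every choice of thresholds.

Now choose the thresholds independently and uniformly. Given the earlier thresholds, $|\Delta_i(G)-\theta_i|<1$ has probability at most $1/(2P)$. Thus $\mu(G)=1$ with probability at least $1/2$.

There are at most $M=N2^{N^2+N}(2R/\eta)^{Nd}$ inputs with features in $\Gamma^d$, and every input is within $1/4$ of one of them. Let $\Phi$ concatenate $\lceil\log_2M\rceil+N$ independent copies of $\phi$. With probability at least $1-2^{-N}$, every grid input has $\mu=1$ in some copy. Every input then has $\mu\ge1/2$ in some copy, and the equality in (2) gives the separation. ∎

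Let $\operatorname{clip}(z,b)$ clip each coordinate of $z$ to $[-b,b]$. It satisfies
$$\|\operatorname{clip}(z,b)-\operatorname{clip}(z',b')\|_\infty\le\max\{\|z-z'\|_\infty,|b-b'|\}.$$

**Lemma B.2** (one scale, arbitrary features). *There is a polynomial-time map $\Phi':\mathcal G_N(\mathbb R^d)\to[-1,1]^{m_2}$ with 2-Lipschitz coordinates such that $\kappa\le\rho(G,H)\le2\kappa$ implies $\|\Phi'(G)-\Phi'(H)\|_\infty\ge1/2$. Here $m_2$ and $\kappa\ge12$ are $(NdT)^{O(1)}$.*

*Proof.* Let $k=Nd+2$. Apply Lemma B.1 with $R=(NdT)^{O(1)}$ chosen so that $R\ge10\kappa k^2$. This is possible because $\kappa$ is polylogarithmic in $R$.

Let $\mathrm{Val}(G)$ consist of $0$ and all feature entries of $G$. By (1), the Hausdorff distance between $\mathrm{Val}(G)$ and $\mathrm{Val}(H)$ is at most $\rho(G,H)$. For $0\le s<k$, put
$$Z_s=10\kappa(s+k\mathbb Z),\qquad b_s(G)=\operatorname{dist}(\mathrm{Val}(G),Z_s).$$
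Each $b_s$ is 1-Lipschitz. Since $|\mathrm{Val}(G)|<k$, some $s$ has $b_s(G)\ge5\kappa$.

The grid $Z_s$ cuts the line into cells. When $b_s(G)>0$, translate the cells that meet $\mathrm{Val}(G)$ so that they become consecutive, keeping their order and fixing the cell of $0$. This gives a graph $C_sG$ with entries in $[-R,R]$.

Suppose that $\rho(G,H)<b_s(G)$. Then $b_s(H)>0$, and both graphs occupy the same cells. An entry of $G$ and an entry of $H$ in the same cell keep their distance. Entries in different cells are at least $b_s(G)$ apart, both before and after the translation. So a matching of cost below $b_s(G)$ for either pair of graphs has the same cost for the other pair. Therefore
$$\rho(C_sG,C_sH)=\rho(G,H).$$

Let $\Phi'$ concatenate the maps $\operatorname{clip}(\Phi(C_sG),b_s(G))$, defined to be $0$ when $b_s(G)=0$. If $\rho(G,H)<\max\{b_s(G),b_s(H)\}$, the Lipschitz bound follows from the last equality. Otherwise both clipped vectors have sup-norm at most $\rho(G,H)$, and the bound again holds.

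Finally, let $\kappa\le\rho(G,H)\le2\kappa$, and choose $s$ with $b_s(G)\ge5\kappa$. Then $b_s(H)\ge3\kappa$, neither vector is clipped, and Lemma B.1 gives the separation. ∎

**Lemma B.3** (sorted features). *There are $s=(NT)^{O(1)}$ and a polynomial-time map with $(NdT)^{O(1)}$ coordinates, each $s$-Lipschitz, with the following property. For all $G,H$, some coordinate differs by at least $\delta(G,H)/(ds)$.*

*Proof.* We hash Haar coefficients by prime residues, as in [22]. View $Q_{G,i}$ as a vector, padded with zeros to length $2^\lambda$, where $\lambda=\lceil\log_2W\rceil$. Let $h_1,\ldots,h_{2^\lambda}$ be the Haar basis with entries in $\{0,\pm1\}$, including the constant vector.

The vector $f=Q_{G,i}-Q_{H,i}$ has at most $2N+1$ jumps. So at most $s=(2N+1)\lambda+1$ of the coefficients $\langle f,h_j\rangle$ are nonzero. Each is at most $\|f\|_1$ in absolute value. Since $f=\sum_j\langle f,h_j\rangle h_j/\|h_j\|_1$, one of them is at least $\|f\|_1/s$ in absolute value.

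For each $i$, each of the first $s\lambda$ primes $p$, and each residue $e$, output
$$\sum_{j\equiv e\ (\mathrm{mod}\ p)}\langle Q_{G,i},h_j\rangle.$$
These sums are $s$-Lipschitz by Lemma A.1(1). They can be computed from the jumps of $Q_{G,i}$ in polynomial time. A nonzero difference of two indices has at most $\lambda$ prime factors. Hence some $p$ puts the largest coefficient of $f$ in a residue class with no other nonzero coefficient. It remains to choose $i$ with $\|f\|_1\ge\delta(G,H)/d$. ∎

*Proof of Theorem 3.1.* For $0\le k\le Nd$, define
$$c_k(G)=\min_{0\in Y\subset\mathbb R,\ |Y|\le k+1}\ \sum_p\sum_{i=1}^d\operatorname{dist}(x_G(p)_i,Y).$$
These functions are 1-Lipschitz, and $c_{Nd}=0$. They are weighted median costs on the line. The minimum is attained with $Y\subseteq\mathrm{Val}(G)$ and is found by dynamic programming.

Let $J=\lceil\log_2(10\kappa dW+5)\rceil$. For $j\in\mathbb Z$, define the 1-Lipschitz gate
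$$g_{k,j}=\max\{0,\ \min\{c_k-2^{j-1},\ 2^{j+J}-c_k\}\}.$$
For given $G$ and $k$, the indices $j$ with a positive gate lie among $J+1$ consecutive integers. For each residue $e$ modulo $J+1$, put
$$F_{k,e}(G)=\sum_{j\equiv e}\operatorname{clip}\big(2^j\Phi'(2^{-j}G),\ g_{k,j}(G)\big),$$
where $2^{-j}G$ has rescaled features. At most one term is nonzero at each graph, and each term is 2-Lipschitz. Thus $F_{k,e}$ is computable in polynomial time and has 4-Lipschitz coordinates.

Let $F$ consist of all $c_k$, all $F_{k,e}$, and the map of Lemma B.3. It remains to prove the lower bound. Given $\rho=\rho(G,H)>0$, choose $r=2^j$ with $\kappa r\le\rho<2\kappa r$.

**Case 1: some $c_k(G)$ lies in $[3r,(2^J-2)r]$.** If $|c_k(G)-c_k(H)|\ge r$, this coordinate separates the graphs by $r$. Otherwise $g_{k,j}\ge r$ at both graphs. For $e\equiv j$, the map $F_{k,e}$ then equals $r\Phi'(\cdot/r)$ at both graphs, and Lemma B.2 applies. In either case, some coordinate differs by at least $r/2\ge\rho/(4\kappa)$.

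**Case 2: no $c_k(G)$ lies in this interval.** Let $k$ be least with $c_k(G)<3r$, and let $Y$ attain $c_k(G)$. Move each entry of $G$ to a nearest point of $Y$. This gives $G'$ with $\rho(G,G')<3r$.

Suppose that two points of $Y$ are at distance $\gamma>0$. Removing a nonzero one raises the cost by at most $dW\gamma$. Therefore
$$(2^J-2)r<c_{k-1}(G)\le3r+dW\gamma,$$
and so $\gamma>10\kappa r$.

Since $\rho(G',H)<3\kappa r$, an optimal matching of $G'$ and $H$ pairs entries that differ by less than $3\kappa r$. It therefore preserves the order of distinct entries of $G'$. So it is a monotone coupling in each coordinate, and $\rho(G',H)=\delta(G',H)$. Hence
$$\delta(G,H)\ge\rho(G',H)-\rho(G,G')\ge\rho-6r\ge\rho/2.$$
By Lemma B.3, some coordinate differs by at least $\rho/(2ds)$.

All $m=(NdT)^{O(1)}$ coordinates of $F$ are $s$-Lipschitz, since $s\ge4$. The distortion is thus at most $s\sqrt m\max\{4\kappa,2ds\}$. The only random choice was the single map $\Phi$ of Lemma B.1. ∎

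### B.2 Realization by a polynomial-size FSW-GNN

*Proof of Corollary 3.2.* We simulate the algorithm, in the spirit of [23], and encode multisets by power sums as in [24]. Fix successful random bits in Theorem 3.1.

Describe $\tau_v^t$ by listing its distinct subtrees level by level, each by its label and pointers to its children. There are at most $N$ subtrees per level, so the description is an integer $a$ with polynomially many bits. After iteration $t$, the state of $v$ will consist of the binary digits of $a,a^2,\ldots,a^N$. The first iteration only encodes $x_v$.

An FSW coordinate with frequency $0$ and a coordinate direction is twice the mean of that coordinate. Together with the cardinality, these means give the first $N$ power sums of the neighbors' descriptions. Newton's identities and integer root finding recover the multiset of descriptions in polynomial time. Merging them gives the next description.

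In the same way, the readout recovers the distinct subtrees of the whole forest and their multiplicities. This is all that the algorithm of B.1 reads. On $\Omega_b$, its outputs are dyadic rationals with polynomially many bits.

Each scalar input to an MLP lies either on the grid defining $\Omega_b$ or in a fixed set of polynomially many rationals. It can be converted to bits by polynomially many comparisons, and on a discrete set each comparison is a difference of two ReLUs. Finally, polynomial-time algorithms have polynomial-size Boolean circuits, and each gate needs constantly many ReLUs. ∎

### B.3 Depth-independent distortion

**Lemma B.4.** *Let $\{0,W\}\subseteq\Sigma\subseteq\{0,\ldots,W\}$. There is a family $\mathcal I$ of at most $3W$ intervals that covers each point at most $K=\log_2|\Sigma|+2$ times. Moreover, every interval $[s,t)$ with $s<t$ in $\Sigma$ contains a member of $\mathcal I$ of length at least $(t-s)/8$.*

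*Proof.* All intervals are half-open. Include the gaps between consecutive points of $\Sigma$. For each dyadic interval in $[0,W)$ of integer length that meets $\Sigma$, also include a half containing at most half of its points of $\Sigma$.

The chosen halves containing a given point have nested parents. The number of points of $\Sigma$ drops by a factor of at least two from one parent to the next. This gives the bound $K$.

The interval $[s,t)$ contains a dyadic interval of integer length at least $(t-s)/4$. If that interval meets $\Sigma$, take its chosen half. Otherwise take the gap containing it. ∎

*Proof of Theorem 3.3.* Put $L=\Lambda+Nd\log N$.

**Templates.** A template $a$ is an adjacency matrix allowed in $\mathcal G_{N,E}$, together with $d$ orderings of its vertices and $*$. The number $M$ of templates satisfies $\log M=O(L)$. The $i$-th ordering divides $[0,W)$ into consecutive blocks $I_{v,i}$ of lengths $w(v)$, with the weights of the template.

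Let $P_aG$ have the adjacency matrix of $a$, with entry $(v,i)$ equal to the mean of $Q_{G,i}$ on $I_{v,i}$. By Lemma A.1,
$$\rho(P_aG,P_aH)\le\delta(G,H)\le\rho(G,H).$$
Every $G$ is fixed by some $P_a$, namely one given by its own adjacency matrix and sorted orders. Thus $u_a(G)=\rho(G,P_aG)$ is 2-Lipschitz, $\min_au_a(G)=0$, and
$$\rho(G,H)\le u_a(G)+u_a(H)+\delta(G,H).\tag{3}$$

**Pairs with $\delta\le\rho/2$.** Let $J=\lceil\log_2M\rceil$. Choose $j$ uniformly in $\{1,\ldots,J\}$, and put each template in a set $\mathcal R$ independently with probability $2^{-j}$. Let $f_{\mathcal R}=\min_{a\in\mathcal R}u_a$, with $f_\emptyset=0$.

Write $\rho=\rho(G,H)$. For $0\le t<\rho/4$, the sets $\{a:u_a(G)\le t\}$ and $\{a:u_a(H)\le t\}$ are nonempty, and they are disjoint by (3). Let their union have size $s$. Given $j=\lceil\log_2s\rceil$, the set $\mathcal R$ meets this union exactly once with probability at least $\frac12(1-1/s)^{s-1}\ge1/(2e)$. In that event, exactly one of $f_{\mathcal R}(G)$ and $f_{\mathcal R}(H)$ is at most $t$. Integrating over $t$ gives
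$$\mathbb E\,|f_{\mathcal R}(G)-f_{\mathcal R}(H)|\ge\frac{\rho}{8eJ}.$$
So the map $(\Pr[\mathcal R]^{1/2}f_{\mathcal R})_{\mathcal R}$ is 2-Lipschitz and separates these pairs by $\Omega(\rho/L)$.

**Pairs with $\delta>\rho/2$.** Apply Lemma B.4 to the set of all block endpoints of all templates. Then $K=O(L)$. Consider the map
$$G\mapsto K^{-1/2}\Big(\int_IQ_{G,i}\Big)_{I\in\mathcal I,\ i\le d}.$$
It is 1-Lipschitz, because $\sum_I(\int_If)^2\le K\|f\|_{L_1}^2$. Each function $Q_{G,i}-Q_{H,i}$ has at most $2N+1$ constant pieces, with endpoints in $\Sigma$. By Lemma B.4 and Cauchy–Schwarz, the map separates $G$ and $H$ by at least
$$\frac{\delta(G,H)}{8\sqrt{K(2N+1)d}}=\Omega(\rho/L).$$
Concatenating the two maps gives an embedding $F_0$ of distortion $O(L)$.

**Large $d$.** Let $\Pi$ be a random $k\times d$ matrix with independent entries $\pm1/k$. Always $\|\Pi z\|_1\le\|z\|_1$. By Paley–Zygmund, a random sign vector $\theta$ has $|\langle\theta,z\rangle|\ge\|z\|_2/2$ with probability at least $3/16$. By Chernoff's bound, $\|\Pi z\|_1\ge\frac3{64}\|z\|_2$ except with probability $e^{-3k/128}$.

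Take $k=\lceil C\log N\rceil$ with $C$ a large constant. With probability at least $1/2$, the last inequality holds for all of the at most $(N+1)^2$ differences $x_u-y_v$. By Lemma A.1(3), we always have $\rho(\Pi G,\Pi H)\le\rho(G,H)$, and with probability at least $1/2$,
$$\rho(\Pi G,\Pi H)\ge\frac{3}{64\sqrt d}\,\rho(G,H).$$
Taking $F_0$ for feature dimension $k$, the map $(2^{-kd/2}F_0(\Pi G))_\Pi$ has distortion $O(\sqrt d(\Lambda+N\log^2N))$.

**Output dimension.** Let $F$ be the better of the two embeddings, and fix $A$. Up to its constant factor, each coordinate of $F(A,X)$ is continuous and agrees at every $X$ with a member of one finite family of affine functions. A member is specified by the following choices:

- the matrix $\Pi$, if it is used, and the orders of the entries;
- either an interval and a coordinate, or a template, an element of $\mathcal C$ and the signs in the absolute values.

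The logarithm of the size of this family is polynomial. The map $F(A,\cdot)$ is affine on each cell of the arrangement of hyperplanes on which two members agree. This arrangement lies in dimension at most $Nd$, so it has $\exp(\mathrm{poly})$ cells.

Hence all differences $F(G)-F(H)$ lie in $\exp(\mathrm{poly})$ subspaces of dimension at most $2Nd+2$. A normalized Gaussian matrix with $m$ rows preserves all norms in a given $n$-dimensional subspace within $1\pm\frac12$, except with probability $2\cdot24^ne^{-cm}$ [25, Lemma 5.1]. A union bound reduces the dimension to a polynomial, at the cost of a factor $3$ in distortion.

**The readout.** Enclose $\Omega$ in a cube. For each $A$, divide the corresponding cube of feature matrices into full-dimensional polytopes on which both $h$ and $F$ are affine. Let $Z_1,\ldots,Z_p$ be all their images under $h$.

If $h(G)=h(H)$, the graphs are WL-equivalent, so $F(G)=F(H)$. Each coordinate of $F$ therefore has the form $\ell_i\circ h$ on the $i$-th polytope, where $\ell_i$ is affine and $\ell_i=\ell_j$ on $Z_i\cap Z_j$. Define
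$$\psi(z)=\min_i\big(\ell_i(z)+\lambda\operatorname{dist}_{\ell_1}(z,Z_i)\big).$$
For large $\lambda$, we have $\ell_j-\ell_i\le\lambda\operatorname{dist}_{\ell_1}(\cdot,Z_i)$ on $Z_j$. To see this, subdivide $Z_j$ into polytopes on which the distance is affine, and check the finitely many vertices. The left side vanishes wherever the distance does. (This is the vertex argument of [2].)

So $\psi=\ell_j$ on $Z_j$. The function $\psi$ is continuous and piecewise linear, and every such function is computed by a ReLU network [26]. ∎

### B.4 Lower bounds

*Proof of Theorem 3.4(1).*

**A code.** For large $\ell=2k+1$, there are a subspace $C\subset\mathbb F_2^\ell$ of dimension $k+1$ and a nonzero linear functional $\lambda$ on $C$ such that the following vectors have weight greater than $\beta=\ell/10$:

- (a) each $c\in C$ with $\lambda(c)=1$;
- (b) each $w$ with $\langle w,c\rangle=\lambda(c)$ for all $c\in C$;
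- (c) each nonzero vector of $C^\perp$.

Indeed, take a uniformly random basis. Let its first $k+1$ vectors span $C$, and let $\lambda$ be the last of their coefficients. The three classes consist of fewer than $3\cdot2^k$ fixed nonzero combinations of the basis or its dual. Each of these is uniform among nonzero vectors, and at most $2^{0.47\ell}$ vectors have weight at most $\beta$. A union bound proves the claim. By (c), no coordinate vanishes identically on $C$.

**The graphs.** Take the complete $\ell$-ary tree with $n=\ell^h$ leaves. Replace each node $p$ by a class of vertices $\{p\}\times C$. If $q$ is the $i$-th child of $p$, join $(p,c)$ to $(q,c')$ when $c_i=\lambda(c')$.

This graph has at most $n2^{\ell+1}$ vertices and at most $n2^{\ell+1}$ edges. Take $\ell$ odd with $\ell=\sqrt{\log_2N}+O(1)$, and $h$ maximal with $n2^{\ell+1}\le N$. Then $n\ge N/(\ell2^{\ell+1})$ and $h=O(\log N/\log\log N)$.

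Give each non-root class its own tag in $(1,2)^d$. Give the root class two further tags, according to $\lambda(c)$. For $z\in\{\pm1\}^{n\times d}$, let $G_z$ have these tags as features, with $\varepsilon(-1)^{\lambda(c)}z_p$ added at $(p,c)$ for each leaf $p$. Let $G_z'$ be $G_z$ with the two root tags exchanged.

We claim that for small $\varepsilon$ there is $\sigma>0$ such that flipping one entry of $z$ moves $G_z$ and $G_z'$ by at most $\sigma$, while
$$\rho(G_z,G_z')\ge\frac{d\beta^h}{2\cdot4^h\sqrt\ell}\,\sigma.\tag{4}$$

**The claim implies the theorem.** Call $u=(u_p)$, with $u_p\in C$, *consistent* if $(u_p)_i=\lambda(u_q)$ whenever $q$ is the $i$-th child of $p$. Translation by a consistent $u$ is an automorphism of the underlying graph. Put $(uz)_p=(-1)^{\lambda(u_p)}z_p$.

Let $F$ be a 1-Lipschitz embedding with lower constant $1/D$, and let $g(z)=F(G_z)-F(G_z')$. Since $F$ is invariant under isomorphisms,
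$$g(uz)=(-1)^{\lambda(u_{\rm root})}g(z).$$
Suppose that the Fourier coefficient $\hat g(I)$ is nonzero, and let $w_p$ be the parity of $I$ in row $p$. Then
$$\sum_{p\text{ leaf}}w_p\lambda(u_p)=\lambda(u_{\rm root})\quad\text{for all consistent }u.$$

We show by induction on $h$ that such a $w$ has weight at least $\beta^h$. The case $h=0$ is clear. A consistent assignment on the subtree of a child $q$ of the root, with $\lambda(u_q)=0$, extends by zero to the whole tree. So the part of the sum below $q$ equals $w_q\lambda(u_q)$ for some bit $w_q$. Every $c\in C$ occurs as $u_{\rm root}$, so the vector of these bits satisfies (b). The induction hypothesis therefore applies below at least $\beta$ children.

Thus $|I|\ge\beta^h$. Writing $z^j$ for $z$ with entry $j$ flipped, Parseval's identity gives
$$\beta^h\,\mathbb E\|g\|^2\le\sum_I|I|\,\|\hat g(I)\|^2=\frac14\sum_j\mathbb E\|g(z)-g(z^j)\|^2\le nd\sigma^2.$$
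With (4), we obtain
$$D\ge\frac{n\sqrt d}{2\cdot4^h\,10^{3h/2}\sqrt\ell}\ge\sqrt d\,N^{1-O(1/\log\log N)}.$$

It remains to prove the claim. Translation by a consistent $u$ with $\lambda(u_{\rm root})=1$ matches the tags of $G_z$ with those of $G_z'$. So $\rho(G_z,G_z')=O(\varepsilon)$ as $\varepsilon\to0$.

**The claim for DS.** Let $n_0$ be the number of vertices, and take $\sigma=2\varepsilon|C|/n_0$. Any limit $S$ of optimal couplings as $\varepsilon\to0$ satisfies $AS=SA$ and pairs only equal tags. So $n_0S$ has a doubly stochastic block $S_p$ for each class. Let $\pi_p$ be the probability that $\lambda(c)\ne\lambda(c')$ when $(c,c')$ has law $S_p/|C|$. Then $\pi_{\rm root}=1$.

For the $i$-th child $q$ of $p$, the adjacency block is $\frac12(\mathbf 1\mathbf 1^\top+fe^\top)$, where $f(c)=(-1)^{c_i}$ and $e(c)=(-1)^{\lambda(c)}$. Hence $fe^\top S_q=S_pfe^\top$, which gives $e^\top S_qe=f^\top S_pf$. In other words, $\pi_q$ is the probability that $c_i\ne c_i'$ under $S_p/|C|$.

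By (a), the values $\pi_q$ of the children of $p$ sum to at least $\beta\pi_p$. The leaf values therefore sum to at least $\beta^h$, and $\liminf_{\varepsilon\to0}\rho(G_z,G_z')/\sigma\ge d\beta^h$. There are finitely many $z$, so (4) holds for small $\varepsilon$.

**The claim for TMD.** Put $t=T-1$, so that $t\ge2h$ for large $N$. Each vertex has $b=|C|/2\ge2$ neighbors in each adjacent class. Let $a_j(p)$ count the walks of length $j$ from $p$ in the $\ell$-ary tree; it is nondecreasing in $j$. A vertex of class $p$ occurs $b^ja_j(p)$ times at distance $j$ from the roots of the forest. By Lemma A.1(2), we may take $\sigma=4\varepsilon|C|b^ta_t(\mathrm{leaf})$.

For small $\varepsilon$, an optimal matching in (1) preserves tags. So it changes $\lambda$ at every position of the root class. If it changes $\lambda$ at a position of a non-leaf class, then by (a) it does so at no fewer than $\beta b$ children in the child classes. Apply this $h$ times, starting from the root-class positions at distance $t-h$. Each resulting position costs $2\varepsilon d$, so
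$$\rho(G_z,G_z')\ge2\varepsilon d\,|C|\,b^t\beta^ha_{t-h}(\mathrm{root}).$$

To compare the walk counts, let $P_j$ count the walks of length $j$ from an end of the path $\{0,\ldots,h\}$. A sequence of depths with $i$ downward steps corresponds to $\ell^i$ walks in the tree. From a leaf we have $i\le t/2$, so $a_t(\mathrm{leaf})\le P_t\ell^{t/2}$.

From the root, each of the $P_{t-2h}\ge4^{-h}P_t$ sequences of $t-2h$ steps extends by $h$ steps to one ending at depth at least $h-1$. Hence $a_{t-h}(\mathrm{root})\ge4^{-h}P_t\ell^{(t-1)/2}$. This proves (4). ∎

*Proof of Theorem 3.4(2).* Let $n=\lfloor N/2\rfloor$. Take $n$ pairs of vertices, and join every two pairs by one of the two perfect matchings between them. This gives $2^{\binom n2}$ graphs, all $(n-1)$-regular. Give them the same features in $\Omega$, with pairwise distances in $[1/N,1]$. Consider two distinct graphs of this family.

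For DS, the identity coupling gives distance at most $N$. A coupling with off-diagonal mass $\mu$ has feature cost at least $\mu/N$. It is at $\ell_1$ distance $2\mu$ from the identity coupling, so its adjacency cost is at least $2/N-2N\mu$. The distance is therefore at least $1/(2N^3)$.

For TMD, all computation trees have the same shape, so the distance is at most $2N(n-1)^{T-1}$. Some vertex has different neighborhoods in the two graphs. It occurs $(n-1)^{T-2}$ times at the second-lowest level. Each occurrence incurs a cost of at least $1/N$, at itself or at a child. The distance is therefore at least $(n-1)^{T-2}/N$.

In both cases, all distances in the family agree within a factor $2N^4$. Packing disjoint balls around the images in $\mathbb R^m$ gives $2^{\binom n2}\le(1+4N^4D)^m$, where $D$ is the distortion. ∎
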